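\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\um}{\underline{m}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\smallskip}

\title{On the undetectability of spikes from sample eigenvalues\\ under heavy-tailed noise with a Gaussian component}
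\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider large sample covariance matrices from a population with finitely many spikes larger than one, whose eigenvectors are either coordinate vectors or uniformly distributed. The noise entries are real, have a density with a power-law tail of index between 2 and 4, and contain an independent Gaussian component, which may be arbitrarily small. We prove that the total variation distance between the joint law of all the sample eigenvalues and its counterpart without spikes tends to zero. Spikes strictly below the phase transition may be fixed. Spikes above it, however far, are averaged against an arbitrary probability density. As an application, every test based on the sample eigenvalues has asymptotically trivial power in the first case and trivial average power in the second. At tail index 4 we find the exact condition under which spikes above the transition become undetectable in this sense.
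\end{abstract}

\section{Introduction}

Let $Z_n=(w_{ij})$ be a $p\times n$ matrix of i.i.d.\ real variables with mean zero and variance one, where $p/n\to y\in(0,\infty)$. Let $S_n=\frac1n\Sigma_p^{1/2}Z_nZ_n^T\Sigma_p^{1/2}$, with the positive square root. In the spiked model of Johnstone (2001),
\begin{equation}\label{model}
\Sigma_p=O\diag(a_1,\dots,a_M,1,\dots,1)\,O^T,
\end{equation}
where $M$ is fixed and $O$ is orthogonal. We take all $a_i>1$. A spike is \emph{distant} if $a_i>1+\sqrt y$ and \emph{close} if $a_i<1+\sqrt y$.

When $\E w_{11}^4<\infty$, both kinds of spike leave a mark on the spectrum of $S_n$. A distant spike $a$ produces an isolated eigenvalue near $\phi(a)=a+ya/(a-1)$ (Baik et al., 2005; Baik and Silverstein, 2006). A close spike does not, but it shifts the centering in the central limit theorem of Bai and Silverstein (2004) for linear spectral statistics. Wang, Silverstein and Yao (2014) computed this shift and deduced that the corrected likelihood ratio test has nontrivial power against every spike. For Gaussian data, the best power against close spikes was found by Onatski et al.\ (2013, 2014).

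Without the fourth moment, the standard statistics are known to break down. The largest eigenvalues are governed by the largest entries (Auffinger et al., 2009), and linear spectral statistics have diverging fluctuations, as Benaych-Georges and Maltsev (2016) showed for Wigner matrices. Yet the Mar\v{c}enko--Pastur law still holds, and the smallest eigenvalue still converges to its lower edge (Tikhomirov, 2015). One might therefore hope to repair the tests, for instance by discarding the large eigenvalues or by looking at spacings. The results we know that bound the power of all eigenvalue tests against a fixed spike (Onatski et al., 2013, 2014; Perry et al., 2018) do not settle this. They apply below the phase transition, and they give contiguity, which leaves room for nontrivial power.

We show that no repair is possible for a large class of heavy-tailed laws. The entries are assumed to have a power-like density and a Gaussian component (Assumption A below), and $O$ is the identity or is Haar distributed. If $x^4\PP(|w_{11}|>x)\to\infty$, then close spikes change the law of the whole spectrum by $o(1)$ in total variation. The same is true of distant spikes whose values are drawn from any density, and for them the tail condition is also necessary. In this sense the phase transition disappears from the testing problem.

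The proof replaces each spike by one large entry of the noise. That large entries act like spikes on the top eigenvalue is known from Diaconu (2023). Here the replacement must be invisible to every function of the spectrum, and no usable formula for the eigenvalue density is available. Our main tool, Lemma \ref{smooth}, bounds the effect of moving the singular values of an arbitrary matrix before Gaussian noise is added. It combines two known ideas: derivatives of spectral functions are divided differences (Lewis and Sendov, 2001), and cycles form an orthogonal system (as in Banerjee and Ma, 2022). The use of a Gaussian component goes back to Johansson (2001). Chen and Li (2026) use Gaussian noise to rule out eigenvalue tests against a GOE null under a low-degree hypothesis. We also use the $\chi^2$ method for mixtures (Ingster and Suslina, 2003) and spectral averaging (Wegner, 1981).

Section 2 states and proves the theorem. Section 3 applies it to testing for spikes and estimating their number. Three auxiliary lemmas are proved in the Appendix.

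\section{Law of the sample eigenvalues from a heavy-tailed spiked population}

Let $\um=\um(z)$ be the companion Stieltjes transform of the Mar\v{c}enko--Pastur law, so that $z=-1/\um+y/(1+\um)$. The shift that a spike $a$ causes in a linear spectral statistic with test function $g$, found by Wang, Silverstein and Yao (2014), can be written as
\[
\frac1{2\pi i}\oint g(z)\,d\log\frac{1+a\um(z)}{1+\um(z)} .
\]
Lemma \ref{struct} will show that a single noise entry equal to $\sqrt{(a-1)n}$ causes the same shift. The number of entries of this order diverges under the condition
\begin{equation}\label{heavy}
x^4\,\PP(|w_{11}|>x)\longrightarrow\infty\qquad(x\to\infty),
\end{equation}
and one more of them should then go unnoticed. We work with the following class of laws.

\medskip\noindent\textbf{Assumption A.}
For some $\tau\in(0,1)$, $w_{11}$ is the sum of $\sqrt{1-\tau}\,w^\circ$ and an independent $N(0,\tau)$ variable. Here $w^\circ$ has mean zero, variance one, and a density $f$ such that, for large $x$,
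\[
f(x)\ge c\,x^{-\nu-1}\ell(x),\qquad f(\pm x)\le C\,x^{-\nu-1}\ell(x).
\]
The index satisfies $2<\nu\le4$, and $\ell$ is slowly varying. If $\nu=3$, $\ell$ is bounded.

\medskip
Standardized Student and Pareto variables of index $\nu$ are examples of $w^\circ$. Condition \eqref{heavy} holds exactly when $\nu<4$, or $\nu=4$ and $\ell\to\infty$. Let $P_{n,a}$ be the joint law of the eigenvalues of $S_n$ under \eqref{model}, and let $P_{n,0}$ be their law when $\Sigma_p=I_p$.

\begin{theorem}\label{main}
Suppose that Assumption A holds and $p/n\to y\in(0,\infty)$. Let $O=I_p$, or let $O$ be Haar distributed and independent of $Z_n$. Let $0\le k\le M$, fix $a_{k+1},\dots,a_M\in(1,1+\sqrt y)$, and let $\pi$ be any probability density on $(1+\sqrt y,\infty)^k$. If \eqref{heavy} holds, then
\begin{equation}\label{tv}
\Big\|\int P_{n,a}\,\pi(a_1,\dots,a_k)\,da_1\cdots da_k-P_{n,0}\Big\|_{TV}\longrightarrow0 .
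\end{equation}
(For $k=0$ there is no integral.) Conversely, if $k\ge1$ and $\pi$ has compact support in $(1+\sqrt y,\infty)^k$, then \eqref{tv} implies \eqref{heavy}.
\end{theorem}

\subsection{Reductions and four lemmas}

By approximation in $L^1$, it is enough to prove \eqref{tv} when $\pi$ is uniform on a closed box with pairwise disjoint sides. Moving part of the Gaussian component into $w^\circ$ preserves the bounds on $f$. We may therefore take $\tau$ so small that the numbers
\[
\theta_i=(a_i-1)/(1-\tau)
\]
are less than $\sqrt y$ for $i>k$. The vector $\theta=(\theta_1,\dots,\theta_k)$ is uniform on a box $\Theta\subset(\sqrt y,\infty)^k$ with disjoint sides.

Put $\sigma^2=\tau/(1-\tau)$ and $A=n^{-1/2}(w^\circ_{ij})$. With independent standard Gaussian $p\times n$ matrices $G$ and $G'$, the rescaled data matrix $\{(1-\tau)n\}^{-1/2}\Sigma_p^{1/2}Z_n$ has the law of $A_\theta+\sigma n^{-1/2}G$, where
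\[
A_\theta=\Sigma_p^{1/2}A+\sigma n^{-1/2}(\Sigma_p-I_p)^{1/2}G'.
\]
Let $d=\min(p,n)$, and let $s(Y)\in\R^d$ list the singular values of $Y$ in decreasing order. Fix any measurable functions $T_n$ with $|T_n|\le1$ and define
\[
u(s)=\E\,T_n\big(s(\diag(s)+\sigma n^{-1/2}G)\big),\qquad s\in\R^d,
\]
where $\diag(s)$ is $p\times n$. By the orthogonal invariance of $G$, we have to show that
\begin{equation}\label{goal}
\E\,u(s(A_\theta))-\E\,u(s(A))\longrightarrow0 .
\end{equation}

\begin{lemma}\label{smooth}
There are constants $L,C$, depending only on $\sigma$, with the following property. For each $s\in\R^d$ there is a measure $\omega$ on $\{1,\dots,d\}$, of mass at most one, such that
\begin{align}
\max_{j\in\cB}|\partial_ju(s)|&\le C\,(n/m)^{1/2}\,\omega(\cB)^{1/2},\label{g1}\\
\max_{j,j'\in\cB}|\partial_ju(s)-\partial_{j'}u(s)|&\le C\rho\,(n/m)\,\omega(\cB)^{1/2},\label{g2}
\end{align}
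whenever $\cB$ has $m\ge Ln\rho^2$ elements and the points $s_j$, $j\in\cB$, lie in an interval of length $\rho\ge0$.
\end{lemma}

\begin{proof}
The symmetric part of the leading $d\times d$ block of $\sigma n^{-1/2}G$ is $\beta W$, where $\beta^2=\sigma^2/(2n)$ and $W$ is a GOE matrix with off-diagonal variance one. Integrating out the rest of $G$ gives
\[
u(s)=U(\diag(s)),\qquad U(Y)=\E\,\widetilde T(Y+\beta W),
\]
where $|\widetilde T|\le1$ and $\widetilde T$ is invariant under orthogonal conjugation of symmetric $d\times d$ matrices. Thus $U$ is smooth, and $U(Y)$ is the value of $u$ at the eigenvalues of $Y$.

For an unoriented cycle $\cC=(j_1,\dots,j_l)$ of distinct indices, let $\chi_\cC$ be $W_{j_1j_1}/\sqrt2$ if $l=1$, $(W_{j_1j_2}^2-1)/\sqrt2$ if $l=2$, and $W_{j_1j_2}\cdots W_{j_lj_1}$ if $l\ge3$. These variables are orthonormal. Put
\[
c_\cC=\E\,\widetilde T(\diag(s)+\beta W)\chi_\cC,\qquad \omega(\{j\})=\sum_{\cC\ni j}c_\cC^2/|\cC| .
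\]
By Bessel's inequality, $\omega$ has mass at most one. It is continuous in $s$, so we may assume that the $s_j$ are distinct.

Add variables $x_1,\dots,x_l$ symmetrically to $\diag(s)$ along the edges of $\cC$, where $l\ge3$. Modulo the squares $x_i^2$, the characteristic polynomial is
\[
\prod_j(z-s_j)-2x_1\cdots x_l\prod_{j\notin\cC}(z-s_j).
\]
Hence $\partial_{x_1}\cdots\partial_{x_l}U=2[j_1,\dots,j_l]$ at $x=0$, where
\[
[j_1,\dots,j_l]=\sum_{j\in\cC}\frac{\partial_ju(s)}{\prod_{j'\in\cC\setminus j}(s_j-s_{j'})}
\]
is the divided difference of the map $s_j\mapsto\partial_ju(s)$. In the same way, the second derivative along one edge is $2[j_1,j_2]$. Gaussian integration by parts gives $c_\cC=2\beta^l[j_1,\dots,j_l]$ for $l\ge3$, and the same with $\sqrt2$ in place of $2$ for $l\le2$. Summing over ordered tuples of distinct elements of $\cB$, we get
\begin{equation}\label{bessel}
\sum[j_1,\dots,j_l]^2\le \tfrac l2\,\beta^{-2l}\,\omega(\cB).
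\end{equation}

For any ordering $j_1,\dots,j_m$ of $\cB$ and any $j\in\cB$, Newton's interpolation formula is exact:
\[
\partial_ju(s)=\sum_{l=1}^m[j_1,\dots,j_l]\prod_{i<l}(s_j-s_{j_i}).
\]
Average it over all orderings. Since $m(m-1)\cdots(m-l+1)\ge(m/3)^l$, \eqref{bessel} bounds the $l$th term by $\sqrt l\,\rho^{l-1}\{6n/(\sigma^2m)\}^{l/2}\omega(\cB)^{1/2}$. With $L=24/\sigma^2$, summing over $l$ gives \eqref{g1}. The first term does not depend on $j$, so summing over $l\ge2$ gives \eqref{g2}.
\end{proof}

The other lemmas need more notation. Put
\[
b=1+\sqrt y,\quad b_-=|1-\sqrt y|,\quad \psi(x)=\phi(1+x)^{1/2},\quad D=n^{2-\nu/2}\ell(\sqrt n),\quad\Gamma=D/n .
\]
Condition \eqref{heavy} says that $D\to\infty$. On compact subsets of $(0,\infty)$, the density $f_n$ of an entry of $A$ lies between two constant multiples of $D/n^2$. We write $N_Y(x)$ for the number of singular values of $Y$ exceeding $x$, and $N_Y(I)$ for the number in an interval $I$. ``With high probability'' means with probability tending to one. Fix $q\in(1,\nu/2)$ and a small $\delta>0$. Constants may depend on $\delta$ unless we say otherwise.

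\begin{lemma}\label{count}
There is $\eta>0$ such that, with probability $1-O(n^{-2})$, erasing the entries of $A$ of modulus greater than $\eta$ leaves a matrix of norm at most $b+\delta$. Moreover, $\E N_A(b+\delta)=O(D)$ and $\sum_{s_j(A)>b+\delta}s_j(A)^2=O_P(D)$.
\end{lemma}

The \emph{decoy} $A'_\theta$ is obtained from $A$ by replacing $A_{ii}$ with $\sqrt{\theta_i}$ for $i\le k$, and with $\sqrt{\theta_i}+D^{-1/4}\zeta_i$ for $k<i\le M$. The $\zeta_i$ are independent and uniform on $[0,1]$. The decoy is used only when $D\to\infty$. Let $B$ be $A$ without its first $M$ rows and columns. We compare each $Y\in\{A,A_\theta,A'_\theta\}$ with a \emph{base} $Y_0$. The base is $A$ if $Y=A_\theta$ and $O$ is Haar distributed, and it is $B$ in all other cases.

\begin{lemma}\label{struct}
Suppose that $\psi(\theta_i)>b+3\delta$ on $\Theta$ for $i\le k$. For each $Y$ there are an event $\cG$ of high probability and a bounded number of functions
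\[
F(z)=\int\frac{\mu(dx)}{x-z},\qquad \mu=\sum_{s_j(Y_0)>b+\delta}\mu_j\,\delta_{s_j(Y_0)},\quad\mu_j\ge0,
\]
none of which depends on $\theta\in\Theta$, such that the following hold.
\begin{enumerate}
\item[(i)] On $\cG$ there is a map $\theta\mapsto(E_1,\dots,E_k)$ whose $C^1$ distance from $\theta\mapsto(\psi(\theta_i))_{i\le k}$ is below a prescribed constant and tends to zero in probability. (For $Y=A$ there are no $E_i$.) For $x\ge b+2\delta$,
\[
N_Y(x)-N_{Y_0}(x)=\#\{i:E_i>x\}\quad\text{unless}\quad |F(x)|\ge h(x)\text{ for some }F .
\]
Here $h(x)=cx\,t(x)$ if $Y_0=B$, $h(x)=c\,t(x)$ if $Y_0=A$, and
\[
t(x)=\min(\delta,|x-E_1|,\dots,|x-E_k|).
\]
\item[(ii)] If $Y_0=B$, then $\E(\mu_j^q\mid B)\le Cn^{-q}$. If $Y_0=A$, then $\E(\mu_j^2\mid A)\le Cs_j(A)^2n^{-2}$.
\item[(iii)] For $Y=A_\theta$ or $A'_\theta$ and $\Im z>0$, in probability and uniformly in $\theta$,
\[
\frac{\det(Y^TY-z)}{\det(A^TA-z)}-\prod_{i=1}^M\frac{1+(1+\theta_i)\um(z)}{1+\um(z)}\longrightarrow0 .
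\]
With high probability, $s_d(Y)>b_--\delta$ for all $\theta$.
\item[(iv)] If $M=k=1$ and $Y=A'_\theta$, then $\cG$, $E_1$ and the $F$ do not depend on $A_{11}$, and $\PP(\cG^c)=O(n^{1-q})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{fill}
Let $\nu<3$. Let $E$ be independent of $A$ and uniform on a compact interval in $(b+4\delta,\infty)$. There are $c,\kappa_1>0$ such that, for each fixed $\varepsilon>0$, $r=\varepsilon\Gamma$ and all large $n$,
\[
\PP\big(N_A((E,E+r])<cDr\big)\le n^{-\kappa_1}.
\]
\end{lemma}

By Lemmas \ref{count} and \ref{struct}(ii), each $\mu$ has total mass $|\mu|=O_P(\Gamma)$. We shall use three facts about the transform $F$ of a positive measure $\mu$ with finitely many atoms. For $h,r>0$,
\begin{gather}
|\{x:|F(x)|>h\}|=2|\mu|/h,\qquad |\{x:|F(x+ir)|>h\}|\le4|\mu|/h,\label{boole}\\
|\{x\in(x_0,x_0+r]:|F(x)|>h\}|\le Cr\,|F(x_0+ir)|/h .\label{loew}
\end{gather}
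The first is Boole's identity (Loomis, 1946). For the others, note that the Poisson integral at $z$ of the indicator of $\{|F|>h\}$ is the harmonic measure of $\R\setminus[-h,h]$ seen from $F(z)$. Indeed, both are bounded harmonic functions with the same boundary values. This harmonic measure is at most $C|F(z)|/h$, and it is at least $1/2$ when $|F(z)|>h$.

\subsection{Proof of Theorem \ref{main}}

The proof has six steps. The first five assume \eqref{heavy}. Take $\delta$ so small that $\psi(\theta_i)>b+5\delta$ on $\Theta$ for $i\le k$.

\step{Step 1. Coupling with the decoy.}

Let $\cF$ be generated by $A,G',O$ and the $\zeta_i$. By Lemma \ref{struct}(i) and a change of variables, the conditional laws given $\cF$ of the vectors $(E_i)$ attached to $A_\theta$ and to $A'_\theta$ are at total variation distance $o_P(1)$. We can therefore construct $\theta$ and $\theta'$, each uniform on $\Theta$ and independent of $\cF$, so that $A_\theta$ and $A'_{\theta'}$ have the same vector $(E_i)$ with high probability. Then $\theta-\theta'\to0$ in probability. We work on this event and on the events $\cG$.

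Given $\cF$, the vector $(E_i)$ has a bounded density supported in a fixed cube in $(b+4\delta,\infty)^k$. When we bound in probability a quantity determined by $\cF$ and $(E_i)$, we may thus treat $(E_i)$ as uniform on that cube and independent of $\cF$. We refer to this as averaging over $E$.

Put $s=s(A_\theta)$, $s'=s(A'_{\theta'})$ and $\xi=N_{A_\theta}-N_{A'_{\theta'}}$. Let $J_j$ be the interval between $s'_j$ and $s_j$. Both matrices differ from $A$ by rank at most $M$. Hence $\sum_j1_{J_j}=|\xi|\le2M$ almost everywhere, and the interior of $J_j$ contains fewer than $2M$ singular values of $A$. Call $\tilde s$ \emph{intermediate} if $\tilde s_j\in J_j$ for all $j$. The number of its coordinates in an interval $I$ is within $2M$ of $N_A(I)$. By Lemma \ref{struct}(i),
\begin{equation}\label{supp}
x\ge b+2\delta,\quad\xi(x)\ne0\quad\Longrightarrow\quad|F(x)|\ge h(x)\ \text{ for some }F,
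\end{equation}
where $F$ ranges over the functions attached to the three matrices, each with its own $h$.

Let $\gamma=\Gamma$ if $\nu<3$ and $\gamma=n^{-1/2}$ otherwise. Then $\Gamma+n^{-1/2}\le C\gamma$. Put $t_0=\gamma n^\kappa$, where $\kappa>0$ is so small that $t_0\to0$ and, if $\nu<3$, $\kappa<\kappa_1$. Let
\[
\cR=\{x\ge b+3\delta:\ t(x)\ge t_0\}.
\]
Call an index $j$ \emph{remote} if $J_j$ meets $\cR$, \emph{bulk} if $J_j\subset[0,b+3\delta)$, and \emph{resonant} otherwise. A resonant $J_j$ lies within distance $t_0$ of some $E_i$. We move the coordinates from $s$ to $s'$ one group at a time.

\step{Step 2. Remote indices.}

We show that moving these changes $u$ by $o_P(1)$. Call an interval $I$ \emph{full} if $N_A(I)+1\ge4Ln|I|^2$. For full $I$ and intermediate $\tilde s$,
\begin{equation}\label{full}
\max_{\tilde s_j\in I}|\partial_ju(\tilde s)|\le C|I|^{-1}\omega(\{j:\tilde s_j\in I\})^{1/2}.
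\end{equation}
If $N_A(I)\ge4M$, this is \eqref{g1} for $\cB=\{j:\tilde s_j\in I\}$. Otherwise $\sqrt n\le C/|I|$, and we apply \eqref{g1} to singletons.

Let $\cR'=\{x\ge b+5\delta/2:t(x)\ge t_0/2\}$ and $\cR''=\{x\ge b+2\delta:t(x)\ge t_0/4\}$. For either base, averaging over $E$ and Lemma \ref{count} give
\begin{equation}\label{Q}
Q:=\frac1n\sum_{s_j(Y_0)\in\cR''}\frac{s_j(Y_0)^2}{t(s_j(Y_0))^2}=O_P(\Gamma/t_0)=O_P(n^{-\kappa}).
\end{equation}
For an interval $I$ with centre $x_I$, put $t_I=t(x_I)$, and let $3I$ be the concentric interval three times as long. A dyadic interval $I$ is \emph{admissible} if it meets $\cR'$ and $|I|\le t_I/10$. In that case $3I\subset\cR''$, and $t$ is comparable to $t_I$ on $3I$.

Let $\cP$ consist of the maximal admissible intervals for which $3I$ is full. They are disjoint, cover $\cR'$, and have length at least $cn^{-1/2}$. By \eqref{Q}, uniformly over $\cP$,
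\[
|I|/t_I\le C(\sqrt Q+n^{-1/2}/t_0)=o_P(1).
\]
In particular, their parents are admissible with high probability.

Fix one function $F$, with measure $\mu$ and base $Y_0$. Let $\cD$ be the family of admissible intervals such that $|I|\ge cn^{-1/2}$ and $m_I:=N_{Y_0}(3I)/n\le C|I|^2$. By maximality, for a suitable $C$ it contains $\cP$ and all admissible ancestors of members of $\cP$. Only $O(\log n)$ lengths occur in it. Put
\[
\eta_I=\frac{\mu(3I)}{|I|\,h(x_I)} .
\]
Condition on $Y_0$ and on the $E_i$, treated as independent of $\cF$. If $Y_0=A$, then Lemma \ref{struct}(ii) and Minkowski's inequality bound the mean of $\sum_\cD\eta_I^2$ by
\[
C\sum_\cD\Big(\frac{x_Im_I}{|I|t_I}\Big)^2\le C\sum_\cD\frac{x_I^2m_I}{t_I^2}\le CQ\log n .
\]
If $Y_0=B$, we use $(m_I/|I|)^q\le C|I|^{2-q}m_I^{q-1}$ and H\"older's inequality. The mean of $\sum_\cD\eta_I^q$ is then at most
\[
C\Big(\sum_\cD\frac{|I|}{t_I\,x_I^{q/(2-q)}}\Big)^{2-q}\Big(\sum_\cD\frac{m_I}{t_I^2}\Big)^{q-1}\le C(\log^2n)^{2-q}(Q\log n)^{q-1}.
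\]
In both cases $\sum_\cD\eta_I^2\le n^{-c}$ with high probability.

Now let $x\in I\in\cP$. We claim that the atoms of $\mu$ outside $3I$ contribute $o_P(1)h(x)$ to $F(x)$, uniformly in $x$ and $I$. Those within distance $t(x)/100$ of $x$ contribute at most
\[
2\sum_{I'}\mu(3I')/|I'|\le Cn^{-c/2}h(x)\log n,
\]
the sum being over the admissible ancestors of $I$. The others contribute at most
\[
C|\mu|+C\sum_i\int\frac{\mu(dx')}{|x'-E_i|+t_0},
\]
which is $O_P(\Gamma\log n)=o_P(t_0)$ by averaging over $E$. This proves the claim. Boole's identity for the restriction of $\mu$ to $3I$ now shows that $|F|\ge h$ on a fraction at most $C\eta_I$ of $I$. By \eqref{supp}, with high probability,
\begin{equation}\label{rem}
\sum_{I\in\cP}\Big(\frac1{|I|}\int_I|\xi|\Big)^2\le Cn^{-c}.
\end{equation}

It follows that no $J_j$ covers a member of $\cP$, so each remote $J_j$ lies in two adjacent members. Move all the remote coordinates simultaneously in unit time, letting each spend half of the time in each of its two intervals. The speeds of the coordinates that are in $I$ add up to at most $2\int_I|\xi|$. Apply \eqref{full} to the intervals $3I$, which overlap at most $C\log n$ times. By the Cauchy--Schwarz inequality and \eqref{rem}, $u$ changes by at most $C(n^{-c}\log n)^{1/2}$.

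\step{Step 3. Bulk indices.}

By Lemma \ref{struct}(iii), for $\Im z>0$,
\[
\exp\int_0^\infty\frac{2x\,\xi(x)}{x^2-z}\,dx=\prod_j\frac{s_j^2-z}{s_j'^2-z}\longrightarrow1\quad\text{in probability}.
\]
Divide this relation by the same one at a nearby point $z'$. The exponent then has an integrable kernel, and its modulus is less than one because $|\xi|\le2M$. So it tends to zero. Along subsequences on which this holds almost surely for all rational $z,z'$, every weak-$*$ limit point $\xi_\infty$ of $\xi$ satisfies $\int 2x\,\xi_\infty(x)(x^2-z)^{-2}dx=0$, and hence vanishes. Therefore $\int_I\xi\to0$ in probability for each fixed bounded interval $I$.

Cut $[\max(b_--\delta,0),\,b+3\delta)$ into intervals with lengths between $4\delta$ and $8\delta$. By Lemma \ref{struct}(iii), they contain all the bulk $J_j$ with high probability. The Mar\v{c}enko--Pastur theorem holds under a finite variance (Bai and Silverstein, 2010, Theorem 3.6). The limiting density of the singular values is at least a constant times the square root of the distance to the edges. Hence, with high probability, the $l$th interval from either end, up to the middle, has
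\[
N_A(I)\ge cn\delta^{3/2}\sqrt l,
\]
with $c$ independent of $\delta$. For small $\delta$, Lemma \ref{smooth} thus applies to $\{j:\tilde s_j\in I\}$ for every intermediate $\tilde s$.

Move the bulk coordinates linearly. At most $2M$ of the $J_j$ cross a given endpoint. They have length $o_P(1)$, by the Mar\v{c}enko--Pastur theorem at the interior endpoints and by Step 2 at $b+3\delta$. Uniformly along the path, the sums over bulk $j$ with $\tilde s_j\in I$ therefore satisfy
\[
\sum(s_j-s'_j)=\int_I\xi+o_P(1)=o_P(1),\qquad\sum|s_j-s'_j|\le2M|I|+o_P(1).
\]
In each interval, write $\partial_ju$ as its mean plus a deviation, and use \eqref{g1} for the mean and \eqref{g2} for the deviation. The change in $u$ is at most
\begin{equation}\label{bulk}
o_P(1)+C\Big\{\sum_I\Big(\frac{n|I|^2}{N_A(I)}\Big)^2\Big\}^{1/2}\le o_P(1)+C_0\sqrt{\delta\log(1/\delta)},
\end{equation}
where $C_0$ does not depend on $\delta$.

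\step{Step 4. Resonant indices.}

If $k=0$ there are none, and we put $\Delta=0$. Otherwise let $v_j=s_j-s'_j$ for resonant $j$, and $v_j=0$ for the other indices. Steps 2 and 3 have brought us from $s$ to $s'+v$. The effect of $v$ need not be small. We shall replace $v$ by a vector $\Delta$ of norm $O_P(n^{-1/2})$, which Step 5 removes by using the randomness of its location.

Let $r=\varepsilon\gamma$, with $\varepsilon\in(0,1)$ fixed. For $E=E_i$, put $I_l=(E+lr,E+(l+1)r]$, $l\in\mathbb Z$. Define
\[
\Xi^2=\sum_{i\le k}\ \sum_{|l|r\le2t_0}\Big(\frac1r\int_{I_l}|\xi|\Big)^2 .
\]
We claim that, with constants independent of $\varepsilon$,
\begin{equation}\label{Xi}
\Xi^2=O_P(\varepsilon^{-3/2}).
\end{equation}
Fix $E$ and $F$. Write $\langle l\rangle=1+|l|$, $z_l=E+lr+\sqrt{-1}\,r$ and $X_l=\mu(I_l)/(r|\mu|)$. Let $\beta_l$ be the fraction of $I_l$ on which $|F|\ge h$. We have $F(z_l)-F(z_0)=lr\int(x-z_l)^{-1}(x-z_0)^{-1}\mu(dx)$. For $|l|\ge2$ and $|l|r\le2t_0$, \eqref{loew} therefore gives
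\begin{equation}\label{conv}
\beta_l\le\frac{C|F(z_l)|}{r\langle l\rangle}\le\frac{C|F(z_0)|}{r\langle l\rangle}+\frac{C|\mu|}{r}\sum_{l'}\frac{X_{l'}}{\langle l'\rangle\langle l-l'\rangle}.
\end{equation}
By \eqref{boole} and averaging over $E$, $|F(z_0)|=O_P(|\mu|)$. As functions of $E\in\R$, the $X_l$ are translates of one another and have integral one. Since $\sum_l\min(1,x/\langle l\rangle)^{6/5}\le Cx$ for $x\ge0$, we get, for every $K>0$,
\[
\int\sum_l\min\Big(1,\frac{X_l}{K\langle l\rangle}\Big)^{6/5}dE\le\frac CK .
\]
Thus the sequence $X_l/\langle l\rangle$ has $\ell^{6/5}$ norm $O_P(1)$. Young's inequality $\ell^{6/5}*\ell^{6/5}\subset\ell^{3/2}$ and \eqref{conv} now give $\|\beta\|_{3/2}=O_P(1+|\mu|/r)=O_P(1/\varepsilon)$. As $\beta_l\le1$, \eqref{Xi} follows from \eqref{supp}.

\emph{Case of $\nu\ge3$.} Take $\Delta=v$. A resonant $J_j$ covers at most $\Xi^2$ of the intervals $I_l$, so it meets at most $\Xi^2+2$ of them. Hence
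\[
n|\Delta|^2\le n(\Xi^2+2)\sum_{j,l}|J_j\cap I_l|^2\le nr^2(\Xi^2+2)\,\Xi^2=O_P(1).
\]

\emph{Case of $\nu<3$.} By Lemma \ref{fill} and a union bound, with high probability each of the $O(n^\kappa)$ intervals $I_l$ with $|l|r\le2t_0$ contains at least $cDr$ singular values of $A$. Since $Dr\to\infty$, we have $|v_j|\le2r$. Let $\cB_l=\{j:s'_j\in I_l\}$, and obtain $\Delta$ by averaging $v$ over each block $\cB_l$. The sum $V_l=\sum_{j\in\cB_l}|v_j|$ is at most the integral of $|\xi|$ over $I_{l-2}\cup\dots\cup I_{l+2}$. So $\sum V_l^2\le Cr^2\Xi^2$, and
\[
n|\Delta|^2\le\frac{Cn}{Dr}\sum V_l^2\le C\varepsilon\,\Xi^2=O_P(1).
\]
On the segment from $s'+v$ to $s'+\Delta$, the coordinates of each block stay in an interval of length $5r$. Lemma \ref{smooth} applies to the blocks if $\varepsilon$ is small. Since $v-\Delta$ sums to zero on each block, \eqref{g2} gives
\begin{equation}\label{res}
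|u(s'+v)-u(s'+\Delta)|\le\frac{Cn}{D}\Big(\sum V_l^2\Big)^{1/2}\le C\varepsilon\,\Xi=O_P(\varepsilon^{1/4}).
\end{equation}

In both cases, $\Delta_j\ne0$ only if $s'_j$ is within $o_P(1)$ of one of the points $\psi(\theta'_i)$, $i\le k$.

\step{Step 5. Hiding the decoy.}

Let $\bar A$ be $A'_{\theta'}$ with its rows and columns permuted uniformly at random. Let $e=(e_1,\dots,e_M)$ be the positions of the planted entries. It is uniform over the tuples of positions in distinct rows and columns. The planted values are independent, with densities $g_i\le CD^{1/4}$ supported in a fixed compact subset of $(0,\infty)$. Given $e$, the density of $\bar A$ with respect to the law of $A$ is
\[
R_e=\prod_{i=1}^Mg_i(A_{e_i})/f_n(A_{e_i}).
\]
Unconditionally, it is the average $\bar R$ of the $R_e$.

If $e$ and $e'$ have no common position, then $\E R_eR_{e'}=1$. The pairs with $l\ge1$ common positions form a fraction $O(n^{-2l})$ of all pairs, and for them $\E R_eR_{e'}\le(Cn^2D^{-3/4})^l$. They contribute $O(D^{-3/4})$ to $\E\bar R^2$. Hence $\var\bar R\to0$, and
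\begin{equation}\label{dec}
\E\,u(s')-\E\,u(s(A))\longrightarrow0 .
\end{equation}

It remains to remove $\Delta$. Fix $K$ and $\rho>0$. Replace $\Delta$ by zero unless $n|\Delta|^2\le K$ and every $j$ in its support has $s'_j$ within $\rho$ of some $\psi(\theta'_i)$. The upper limit of the probability that this changes $\Delta$ tends to zero as $K\to\infty$, uniformly in $\rho$.

Let $(e',\Delta')$ be a conditionally independent copy of $(e,\Delta)$ given $\bar A$. Given $\bar A$, the $\chi^2$ divergence of the law of $\diag(s'+\Delta)+\sigma n^{-1/2}G$ from that of $\diag(s')+\sigma n^{-1/2}G$ is
\[
\E\big(\exp(n\Delta^T\Delta'/\sigma^2)\mid\bar A\big)-1\le\exp(K/\sigma^2)\,\PP(\Delta^T\Delta'\ne0\mid\bar A).
\]
If $\Delta^T\Delta'\ne0$, then $|\psi(\bar A_{e_i}^2)-\psi(\bar A_{e'_j}^2)|\le2\rho$ for some $i,j\le k$. The triple $(\bar A,e,e')$ has density $R_eR_{e'}/\bar R$ with respect to the product of the law of $A$ and two uniform laws. This density is at most $2R_eR_{e'}$ outside an event of probability $o(1)$. Pairs with a common position again contribute $o(1)$. For the other pairs, the weight $R_eR_{e'}$ makes $\bar A_{e_i}$ and $\bar A_{e'_j}$ independent, with bounded densities. Thus $\PP(\Delta^T\Delta'\ne0)\le C\rho+o(1)$. Letting $n\to\infty$, $\rho\to0$ and $K\to\infty$ in this order, we obtain, for the original $\Delta$,
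\begin{equation}\label{ing}
\E\,u(s'+\Delta)-\E\,u(s')\longrightarrow0 .
\end{equation}

Combine Step 2 with \eqref{bulk}, \eqref{res}, \eqref{dec} and \eqref{ing}, recall that $|u|\le1$, and let $\varepsilon\to0$. The difference in \eqref{goal} has upper limit at most $C_0\sqrt{\delta\log(1/\delta)}$ in modulus. Since $\delta$ and the $T_n$ are arbitrary, \eqref{tv} follows.

\step{Step 6. The converse.}

If \eqref{heavy} fails, then $D$ is bounded along a subsequence. The density of $w_{11}$ satisfies the same bounds as $f$, so Lemmas \ref{count} and \ref{struct} apply with $A=n^{-1/2}Z_n$, $\sigma=0$ and $\theta_i=a_i-1$. Choose $\delta$ such that $\psi(a_i-1)>b+5\delta$, $i\le k$, on the support of $\pi$.

Along the subsequence, the probability that no entry of $A$ exceeds $\eta$ in modulus stays bounded away from zero. By Lemma \ref{count}, so does the $P_{n,0}$-probability that $\|S_n\|\le(b+\delta)^2$. On the other hand, suppose that $a_1,\dots,a_k$ are distinct. By Boole's identity and Lemma \ref{struct}(i), with high probability some $x\in[b+2\delta,b+3\delta]$ has $N_{A_\theta}(x)\ge1$. So the $P_{n,a}$-probability of the same event tends to zero. By dominated convergence, \eqref{tv} fails. \qed

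\section{An application to testing and counting spike eigenvalues}

Consider the test of $H_0:\Sigma_p=I_p$ against the alternative \eqref{model}. For $y<1$ and $\E w_{11}^4=3$, Wang, Silverstein and Yao (2014) showed that the corrected likelihood ratio test of Bai et al.\ (2009), at level $\alpha$, has asymptotic power
\[
1-\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{\sum_{i}(a_i-1-\log a_i)}{\sqrt{-2\log(1-y)-2y}}\Big),
\]
where $\Phi$ is the standard normal distribution function. This exceeds $\alpha$ for every spike and tends to one as a spike grows. Theorem \ref{main} gives the corresponding answer under heavy tails for all eigenvalue tests, including those designed with full knowledge of the noise law.

\begin{cor}
Suppose that Assumption A and \eqref{heavy} hold, that $p/n\to y\in(0,\infty)$, and that $O$ is as in Theorem \ref{main}.
\begin{enumerate}
\item[(i)] Let $\beta_n(a)$ be the power of a test that depends only on the eigenvalues of $S_n$ and whose size tends to $\alpha$. Then $\beta_n(a)\to\alpha$ for each $a\in(1,1+\sqrt y)^M$, and $\int\beta_n(a)\pi(a)\,da\to\alpha$ for each probability density $\pi$ on $(1,\infty)^M$. In particular, $\limsup_n\inf_{a\in V}\beta_n(a)\le\alpha$ for each nonempty open set $V\subset(1,\infty)^M$.
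\item[(ii)] Let $\widehat M_n$ be an estimator of the number of spikes that depends only on the eigenvalues. If $P_{n,0}(\widehat M_n=0)\to1$, then $P_{n,a}(\widehat M_n=0)\to1$ in Lebesgue measure on bounded subsets of $(1,\infty)^M$.
\end{enumerate}
\end{cor}

\begin{proof}
The law $P_{n,a}$ is symmetric in the $a_i$. Split the integral according to which coordinates exceed $1+\sqrt y$, apply Theorem \ref{main} with the other coordinates fixed, and use dominated convergence. This gives (i). For (ii), apply the same argument to the indicator of $\{\widehat M_n\ne0\}$.
\end{proof}

Part (ii) applies, for instance, to the estimators of Kritchman and Nadler (2009), Onatski (2010) and Passemier and Yao (2012), however their thresholds are chosen. The failure comes from the reduction to eigenvalues. When $O=I_p$, the diagonal entry $(S_n)_{ii}$ still estimates $a_i$ consistently.

Several cases remain open. Our proof needs the Gaussian component, so it does not cover pure Student noise. It also does not cover general deterministic eigenvectors, spikes smaller than one, or a spike fixed at $1+\sqrt y$. Finally, we make no claim about a distant spike whose exact value is known to the statistician. For $\nu$ near $4$ we expect such a spike to be detectable, because the noise eigenvalues beyond the bulk should be too sparse to fall near a prescribed point.

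\appendix
\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma \ref{count}}

Take $\kappa_0>0$ so small that $\PP(|A_{11}|>n^{-\kappa_0})\le n^{-1-c}$. There is then a constant $K$ such that, with probability $1-O(n^{-2})$,
\begin{equation}\label{rows}
\text{each row and each column of $A$ has at most $K$ entries of modulus above $n^{-\kappa_0}$.}
\end{equation}
On this event, the entries with modulus in $(n^{-\kappa_0},\eta]$ form a matrix of norm at most $K\eta$. We take $\eta=\delta/(2K)$.

Next consider the matrix of the entries with modulus at most $n^{-\kappa_0}$. Its mean has norm at most $n^{1/2-(\nu-1)(1/2-\kappa_0)+o(1)}$, which tends to zero for small $\kappa_0$. Let $X$ be its centered version. Lata{\l}a et al.\ (2018, Theorem 4.9) prove that, for a rectangular matrix with independent centered entries and every integer $l\ge1$,
\[
(\E\|X\|^{2l})^{\frac1{2l}}\le\Big\{\sum_i\Big(\sum_j\E X_{ij}^2\Big)^l\Big\}^{\frac1{2l}}+\Big\{\sum_j\Big(\sum_i\E X_{ij}^2\Big)^l\Big\}^{\frac1{2l}}+C\sqrt l\,\Big\{\sum_{i,j}\|X_{ij}\|_\infty^{2l}\Big\}^{\frac1{2l}} .
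\]
For $l=\lceil\log^2n\rceil$, the right side is at most $b+o(1)$. Markov's inequality gives the first assertion.

Let $A''$ be the matrix of the erased entries. On the event just described, $N_A(b+\delta)\le\operatorname{rank}A''$ and $s_j(A)\le b+\delta+s_j(A'')$. The mean number of nonzero entries of $A''$ and the mean of their sum of squares are both $O(D)$. This gives the other assertions. \qed

\subsection{Proof of Lemma \ref{struct}}

We write $n_+$ for the number of positive eigenvalues. In this proof $\um$ stands for $\um(z^2)$.

\emph{The base $B$.} Write $Y=\left(\begin{smallmatrix}T&U^T\\V&B\end{smallmatrix}\right)$, and put
\[
H=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\quad X=\begin{pmatrix}0&V\\U&0\end{pmatrix},\quad
\Psi(z)=\begin{pmatrix}0&T\\T^T&0\end{pmatrix}-z+X^T(z-H)^{-1}X .
\]
The matrix $\Psi(z)$ is a Schur complement in the symmetrization of $Y$ minus $z$. Hence $N_Y(x)-N_B(x)=n_+(\Psi(x))$ for $x>0$. Also, $\det(Y^TY-z^2)$ equals $\det\Psi(z)$ times a factor that does not depend on $T,U,V$. Let $\Psi_1$ be the contribution to $\Psi$ of the eigenvalues of $H$ above $b+\delta$, and let $\Psi_0=\Psi-\Psi_1$.

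The columns of $X$ are linear combinations, with coefficients smooth in $\theta$, of at most $3M$ vectors that do not depend on $\theta$. These are parts of rows or columns of $A$ and $n^{-1/2}G'$, and are independent of each other and of $B$. By polarization, $\|\Psi_1(x)\|\le C\max_F|F(x)|$. Here $\mu_j$ is the squared inner product of the $j$th eigenvector of $H$ with a sum or difference of two of these vectors. Since $2q<\nu$, Rosenthal's inequality gives (ii).

For two such vectors $\mathbf x,\mathbf x'$, possibly equal, and a deterministic matrix $R$ of bounded norm,
\begin{equation}\label{qf}
\E|\mathbf x^TR\mathbf x'-\E\,\mathbf x^TR\mathbf x'|^q\le Cn^{1-q}.
\end{equation}
This follows from the von Bahr--Esseen inequality for the terms containing a square, and from a variance bound for the rest. The conditional mean of $X^T(z-H)^{-1}X-\Psi_1$ given $B$ is determined by the empirical distribution of the singular values of $B$. That distribution is within any fixed distance of its limit with probability $1-O(n^{-2})$, by the Mar\v{c}enko--Pastur theorem and the bounded differences inequality applied to the rows.

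By \eqref{qf} and Cauchy's formula, $\Psi_0$ converges in probability, together with its derivatives in $z$ and $\theta$, locally uniformly on $\Re z>b+\delta$. The limit $\Psi_\infty$ is the direct sum over $i\le M$ of the blocks
\[
\begin{pmatrix}-z(1+v_i\um)&x_i\\x_i&1/(z\um)\end{pmatrix},\qquad\text{with determinants}\quad-\frac{1+(v_i+x_i^2)\um}{\um}.
\]
The pair $(v_i,x_i)$ is $(1,0)$ for $A$, $(1+\theta_i,0)$ for $A_\theta$, and $(1,\sqrt{\theta_i})$ for $A'_\theta$. In the situation of (iv), $T=\sqrt{\theta_1}$ exactly. Then \eqref{qf} shows that, on a given compact set, $\Psi_0$ is within a prescribed distance of $\Psi_\infty$, and that $\|X\|\le C$, with probability $1-O(n^{1-q})$.

\emph{The base $A$.} Let $V$ consist of the first $M$ columns of $O$. Put $X=(A^TV,\,A_\theta^TV)$ and $J=\diag(-I_M,I_M)$. Then $A_\theta^TA_\theta=A^TA+XJX^T$. With $\Psi(z)=-J+X^T(z^2-A^TA)^{-1}X$, Schur complements give
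\[
N_{A_\theta}(x)-N_A(x)=n_+(\Psi(x))-M,\qquad\frac{\det(A_\theta^TA_\theta-z^2)}{\det(A^TA-z^2)}=(-1)^M\det\Psi(z).
\]
Let $\mathbf u_j,\mathbf v_j$ be the singular vectors of $A$, and write $s_j=s_j(A)$. Put
\[
\Psi_1(z)=\sum_{s_j>b+\delta}\frac{X^T\mathbf v_j\mathbf v_j^TX}{2s_j(z-s_j)},\qquad\Psi_0=\Psi-\Psi_1 .
\]
The coordinates of $X^T\mathbf v_j$ are smooth combinations of those of $s_jV^T\mathbf u_j$ and $n^{-1/2}V^TG'\mathbf v_j$. The matrix $V^TG'$ is standard Gaussian and independent of $(A,V)$. Polarization again gives the functions $F$, and (ii) follows from the fourth moments of Haar and Gaussian vectors.

By Lemma \ref{count}, the terms with $s_j>b+\delta$ contribute $o_P(1)$ to $\Psi_0$, uniformly on $\Re z\ge0$. The other terms are quadratic forms in Haar and Gaussian vectors with bounded matrices, and have conditional variance $O(1/n)$. So $\Psi_0$ converges as before. With $\mathfrak m=\um/(1+\um)$, the blocks of $\Psi_\infty$ are now
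\[
\begin{pmatrix}1-\mathfrak m&-\sqrt{a_i}\,\mathfrak m\\-\sqrt{a_i}\,\mathfrak m&-1-a_i\mathfrak m-\sigma^2(a_i-1)\um\end{pmatrix},\qquad\text{with determinants}\quad-\frac{1+(1+\theta_i)\um}{1+\um}.
\]

\emph{Conclusion in both cases.} As $x$ runs through $(b,\infty)$, $\um(x^2)$ increases from $-1/(1+\sqrt y)$ to $0$. The zeros of $\det\Psi_\infty$ there are the points $\psi(\theta_i)$, $i\le k$, and they are simple. (There are none if $Y=A$.) Since $\Psi_\infty$ is decreasing, it loses one positive eigenvalue at each zero.

For $x$ beyond a large constant, $\Psi_0(x)$ is $-xI+O(1)$ in the first case and is close to $-J$ in the second, with high probability. On the remaining compact range, the implicit function theorem gives zeros $E_i$ of $\det\Psi_0$ with the properties stated in (i). On $[b+2\delta,\infty)$, the smallest singular value of $\Psi_0(x)$ is at least $cx\,t(x)$ in the first case and $c\,t(x)$ in the second. The matrices $\Psi(x)$ and $\Psi_0(x)$ have the same inertia when $\|\Psi_1(x)\|$ is less than this. This proves (i) and (iv).

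For $z$ in the open first quadrant, the same estimates give $\Psi(z)\to\Psi_\infty(z)$, and the determinant formula in (iii) follows. The last assertion of (iii) is trivial if $y=1$. For $y\ne1$, Tikhomirov (2015) proved that the smallest singular value of $n^{-1/2}$ times a matrix of i.i.d.\ standardized entries converges to $b_-$, with no further moment assumption. This applies to $A$ and $B$. Hence $\Psi(x)\to\Psi_\infty(x)$ also at $x=b_--\delta$. At this point $\um\notin[-1,0]$, so the blocks stay nonsingular as the $\theta_i$ are decreased to zero. Their inertia is therefore the same as without spikes, and $N_Y(x)=N_A(x)=d$ with high probability. \qed

\subsection{Proof of Lemma \ref{fill}}

Choose $J=[x_-,x_+]\subset(y^{1/4},\infty)$ so that $\psi(x_-^2)>b+3\delta$ and the range of $E$ lies in $(\psi(x_-^2),\psi(x_+^2))$. Put $I=(E,E+r]$. Let $\cE$ be the set of positions $e$ with $A_e\in J$. Let $\cH$ be generated by $E$, $\cE$ and the entries outside $\cE$. Given $\cH$, the entries in $\cE$ are independent, with densities bounded above and below on $J$.

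For a position $e$, let $B_e$ be $A$ without the row and column of $e$, and let $A^{e,x}$ be $A$ with $A_e$ set equal to $x$. Apply Lemma \ref{struct} to this pair, with $M=k=1$ and $\theta_1=x^2$. It provides an event $\cG_e$, a location $E_e(x)$ whose derivative is bounded below, and functions $F$, all independent of $A_e$. We have $\E|\mu|=O(\Gamma)$. By Boole's identity, for each $x'\in[0,r]$ and $h>0$,
\begin{equation}\label{tail}
\PP(|F(E+x')|>h)\le C\Gamma/h .
\end{equation}

\emph{The conditional variance.} The difference $N_{A^{e,x}}(I)-N_{B_e}(I)$ is bounded. On $\cG_e$, the set of $x\in J$ for which it is nonzero has measure at most
\[
Cr+C\sum_F\min\big(1,|F(E)|+|F(E+r)|\big).
\]
By \eqref{tail}, the mean of this is $O(\Gamma\log n)=O(n^{1-q})$. The Efron--Stein inequality gives
\begin{equation}\label{var}
\E\var(N_A(I)\mid\cH)\le\E\sum_{e\in\cE}\big(N_A(I)-N_{B_e}(I)\big)^2\le CDn^{1-q}.
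\end{equation}

\emph{The conditional mean.} For $e=(i,i')$, let
\[
W_e(x)=\tfrac12\sum_{s_j\in I}\big(\mathbf u_j(i)^2+\mathbf v_j(i')^2\big),
\]
computed from the singular values and vectors of $A^{e,x}$. Since $ds_j/dx=\mathbf u_j(i)\mathbf v_j(i')$ almost everywhere,
\[
\int_JW_e(x)\,dx\ge\int_I\big(N_{A^{e,x_+}}(x')-N_{A^{e,x_-}}(x')\big)\,dx' .
\]
The last integrand is always at least $-1$. It equals $1$ if $\cG_e$ holds and all the $|F(x')|$ are below a constant. Call $e$ \emph{bad} if $\int_JW_e<r/2$. This event does not depend on $A_e$. By \eqref{tail} and Markov's inequality, it has probability $O(n^{1-q})$.

By \eqref{rows}, with probability $1-O(n^{-2})$, no row or column contains more than $K$ elements of $\cE$. On this $\cH$-measurable event, $N_A(I)\ge K^{-1}\sum_{e\in\cE}W_e(A_e)$, so that
\[
\E(N_A(I)\mid\cH)\ge cr\Big(|\cE|-\sum_{e\in\cE}\PP(e\text{ is bad}\mid\cH)\Big).
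\]
The number $|\cE|$ is binomial with mean of order $D$, and the sum has mean $O(Dn^{1-q})$. Hence the conditional mean is at least $2c'Dr$ with probability $1-O(D^{-1}+n^{1-q})$, where $c'$ does not depend on $\varepsilon$.

Chebyshev's inequality and \eqref{var} now give
\[
\PP(N_A(I)<c'Dr)\le C\big(D^{-1}+n^{1-q}+\varepsilon^{-2}n^{3-q}D^{-3}\big).
\]
The last term is $n^{\nu-3+(\nu/2-q)+o(1)}$. Since $\nu<3$, it suffices to take $q$ close to $\nu/2$. \qed

\end{document}
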